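# The least optimistic model for Bayesian exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider model-based Bayesian reinforcement learning in finite discounted Markov decision processes whose state-action pairs have independent priors. A common substitute for the intractable Bayes-optimal policy is to attach a set of plausible transition distributions to the posterior of each pair, and to plan optimistically. In this paper, we determine how small these sets can be. For every family of priors there is a least choice that is near Bayes-optimal (PAC-BAMDP) in all problems: the convex set whose support function is the Gittins index. For a Dirichlet posterior with total count $n$ and effective horizon $H$, this set lies in a Kullback–Leibler (KL) ball of radius $(3/n)\log(1+H/n)$. If the posterior mean stays away from the boundary of the simplex, the set is asymptotically *equal* to a KL ball as $n,H\to\infty$. Optimism over the enclosing ball is $\epsilon$-Bayes-optimal on all but $\tilde O(|S||A|H^{5/2}/\epsilon)$ steps, which improves the previous $\tilde O(|S||A|H^4/\epsilon^2)$. We prove a lower bound of the same order for every PAC-BAMDP choice of sets, for two actions, large $H$, and $\epsilon$ below a constant times $\sqrt H$. Finally, we show that the same radius controls Bayesian regret in episodic problems.

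**Keywords** Model-based Bayesian reinforcement learning · PAC-BAMDP · Gittins index · Kullback–Leibler divergence

## 1 Introduction

Model-based Bayesian reinforcement learning defines the ideal balance between exploration and exploitation: the agent should maximize its expected return under a prior over environments (Duff 2002). This Bayes-optimal policy can rarely be computed. PAC-BAMDP algorithms (Kolter and Ng 2009; Araya-López et al. 2012) settle for acting almost as well on all but polynomially many steps.

One way to obtain such a guarantee is to plan with the most favorable transition distribution in a neighborhood of the posterior mean. The Bayes-optimal policy does not know the environment either, so this neighborhood can be much smaller than a confidence region. Lee et al. (2019) proposed BOKLE, which uses a KL ball whose radius decays as $1/n^2$ in the count $n$, whereas KL-UCRL (Filippi et al. 2010) uses $1/n$. They argued that KL divergence gives the neighborhood a natural shape. They also expected that a good Bayesian regret bound would require giving up the smaller radius. This leaves three questions open. How far can optimism be reduced? Does Bayes-optimality itself single out KL divergence? Are the two radii in conflict?

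In this paper, we answer these questions for finite discounted problems with independent priors. We study all algorithms whose neighborhood for a state-action pair depends only on the posterior of that pair and on the discount factor $\gamma$. We write $H=1/(1-\gamma)$.

First, there is a least neighborhood, which we call the *Gittins body*. An algorithm that omits any point of it makes mistakes forever in some problem. An algorithm whose neighborhoods contain it and shrink at a polynomial rate is PAC-BAMDP, and the Gittins body itself shrinks at such a rate (Theorem 1).

Second, for Dirichlet posteriors with mean bounded away from the boundary, the Gittins body is asymptotically a KL ball as $n,H\to\infty$ (Theorem 2). Its radius is

$$\frac{\log(H/n)}{n}\quad\text{for } n\ll H,\qquad\qquad \frac{H}{4n^2}\quad\text{for } n\gg H .$$

The rates of KL-UCRL and BOKLE are thus two regimes of one set. A single explicit radius encloses this set for every Dirichlet posterior.

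Third, this radius gives sample complexity $\tilde O(|S||A|H^{5/2}/\epsilon)$, with a matching two-action lower bound within the class for large $H$ and $\epsilon\le c\sqrt H$ (Theorem 3). In episodic problems, with one plan per episode, it also gives Bayesian regret within $\tilde O(\sqrt H)$ of the least possible, for a fixed problem size (Theorem 4).

We remark that the closest earlier ideas are those of Duff and Barto (1997) and Meuleau and Bourgine (1999), who used Gittins indices as heuristics for exploration in multi-state problems. For bandits with one-parameter exponential families, the link between optimal indices and KL confidence bounds goes back to Lai (1987) and Chang and Lai (1987). We discuss these works further in the next section.

## 2 Background

We consider a Markov decision process (MDP) with finite state set $S$, finite action set $A$ and discount factor $\gamma\in(0,1)$. Executing a pair $x=(s,a)$ produces an *outcome* $y$, drawn from a distribution $P_x$ on a finite set. Known functions then give the reward $R_x(y)\in[0,1]$ and the next state $\sigma_x(y)$. The usual model is the case where the outcome is the next state.

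Some pairs may have known distributions. The remaining pairs have an outcome set $Y$ with $|Y|\ge2$. Their distributions are independent, with priors from a family $\mathcal B$ that is closed under Bayesian updating. We call such a specification a *problem*. The belief is $b=(b_x)$, and we write $\beta$ for the belief about a single pair. The flat Dirichlet-multinomial prior has $\beta=\mathrm{Dir}(\alpha)$, with total count $n=\sum_y\alpha_y$ and mean $q=\alpha/n$. It is convenient to imagine that the successive outcomes of each pair are drawn in advance.

The Bayesian evaluation $\mathbb V^\pi(s,b)$ is the expected discounted return of a history-dependent policy $\pi$ when the environment is drawn from $b$. We put $\mathbb V^*=\sup_\pi\mathbb V^\pi$. For an algorithm $\mathcal A$, define

$$\mathrm{gap}_t=\mathbb V^*(s_t,b_t)-\mathbb V^{\mathcal A}(s_t,b_t),$$

where the second term includes all future learning by $\mathcal A$. Step $t$ is an *$\epsilon$-mistake* if $\mathrm{gap}_t>\epsilon$. We always take $\epsilon\le H$.

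For fixed $\gamma$ and $Y$, the algorithm is *PAC-BAMDP* if in every problem, with probability at least $1-\delta$, the number of $\epsilon$-mistakes is bounded by a polynomial in $|S|$, $|A|$, $1/\epsilon$ and $1/\delta$. All probabilities refer to an environment drawn from the prior. We write $\mathbb E_t$ for expectation given the history at time $t$, and $\tilde O$ hides logarithmic factors.

Before we present our results, we review the most relevant ones in the literature. BEB (Kolter and Ng 2009) adds a reward bonus of order $1/n$. BOLT (Araya-López et al. 2012) adds artificial observations of the best outcome, and makes $\tilde O(|S||A|H^4/\epsilon^2)$ mistakes. Lee et al. (2019) state a bound of the same order for BOKLE with a finite horizon $H$. Their radius is of order $H^2/(p^{\min}n^2)$, where the smallest nonzero transition probability $p^{\min}$ is treated as a constant. Kawaguchi and Araya (2013) and Kawaguchi (2016) obtain greedier algorithms by changing the benchmark. To our knowledge, no published work gives an exact condition on the neighborhoods or a better PAC-BAMDP bound for this setting.

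The Gittins index (Gittins 1979) solves the Bayesian problem for discounted bandits. Chang and Lai (1987) and Brezzi and Lai (2002) approximate it by a Brownian stopping problem, whose two limiting regimes are the scalar counterparts of ours. Russo (2021) relates the Gaussian index to a confidence bound as $\gamma\to1$. In an MDP, the payoff of an outcome depends on a value function that changes during learning. We therefore need bounds that hold for all payoff vectors at once, at every count and for any number of outcomes.

## 3 Optimistic transitions and the Gittins body

A *rule* assigns to each $\beta\in\mathcal B$ a nonempty compact convex set $\mathcal C(\beta)$ of distributions on $Y$. It may depend on $\gamma$, but on nothing else in the problem. For a known pair the set is $\{P_x\}$. The optimistic value function $\tilde V_b$ is the unique solution of

$$\tilde V_b(s)=\max_{a}\ \max_{p\in\mathcal C(b_{sa})}p\cdot f_{sa},\qquad f_x(y)=R_x(y)+\gamma\tilde V_b(\sigma_x(y)).\tag{1}$$

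It is the largest value attainable by a stationary policy in a model chosen from the sets. Both $\tilde V_b$ and $f_x$ take values in $[0,H]$.

**Algorithm 1** Optimistic exploration with rule $\mathcal C$

For $t=0,1,2,\dots$:

1. Solve Eq. (1) for the current belief $b_t$.
2. Execute a maximizing action at $s_t$, with ties broken in a fixed order.
3. Observe the outcome $y_t$ of the executed pair $x_t$, and update the state and the belief.

BOLT and the discounted form of BOKLE are instances of Algorithm 1. We now define the set with which every rule will be compared.

**Definition 1** Draw $P\sim\beta$, and let $Y_1,Y_2,\dots$ be independent outcomes from $P$. For a stopping time $1\le\tau\le\infty$ of this sequence, put

$$p^\tau=\frac{\mathbb E\sum_{k<\tau}\gamma^k\,\mathbf e_{Y_{k+1}}}{\mathbb E\sum_{k<\tau}\gamma^k},$$

where $\mathbf e_y$ is the point mass at $y$. The *Gittins body* $\mathcal G(\beta)$ is the closed convex hull of all $p^\tau$.

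The points $p^\tau$ are the discounted outcome frequencies that an agent can obtain by choosing when to abandon a pair. The support function $\nu_\beta(f)=\sup_\tau p^\tau\cdot f$ is the Gittins index of an arm that pays $f(y)$. Taking $\tau=1$ shows that $\mathcal G(\beta)$ contains the mean $q$ of $\beta$.

**Definition 2** Let $\rho(\beta)=\max_{p\in\mathcal C(\beta)}\|p-q\|_{TV}$, and let $\beta_k$ be the posterior after $k$ outcomes. The rule *shrinks with modulus* $m\ge1$ if, for all $\beta\in\mathcal B$ and $\eta\in(0,1]$, the expected number of $k\ge0$ with $\rho(\beta_k)>\eta$ is at most $m(\eta)$.

**Proposition 1** *For every family of priors, the rule $\mathcal C=\mathcal G$ shrinks with modulus $m(\eta)=|Y|H^2/\eta^2$.*

The proof is in Appendix A.1.

## 4 PAC-BAMDP analysis

We now state the main theorem.

**Theorem 1** *Let $\mathcal C$ be a rule.*

*(a) Suppose that $\mathcal G(\beta)\not\subseteq\mathcal C(\beta)$ for some $\beta\in\mathcal B$. Then there are an $\epsilon>0$ and a problem with one state and two actions in which $\tilde V_b<\mathbb V^*$ and every step of Algorithm 1 is an $\epsilon$-mistake.*

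*(b) Suppose that $\mathcal G(\beta)\subseteq\mathcal C(\beta)$ for all $\beta\in\mathcal B$. Then $\tilde V_b(s)\ge\mathbb V^*(s,b)$ in every problem. If the rule also shrinks with modulus $m$, then with probability at least $1-\delta$ the number of $\epsilon$-mistakes is*

$$O\!\left(\frac{|S||A|H^2}{\epsilon}\;m\!\Big(\frac{\epsilon}{8|Y|H^3}\Big)\log\frac2\delta\right).$$

Thus, for rules with polynomial modulus, three properties are equivalent: being optimistic, being PAC-BAMDP, and containing the Gittins body. By Proposition 1, $\mathcal G$ is itself a PAC-BAMDP rule, and it is contained in every other one.

Our proof uses three lemmas, which are proved in Appendix A. The first adapts a standard step in proofs of the index theorem (Varaiya et al. 1985; Weber 1992).

**Lemma 1** (Selection Bound) *For every policy started at belief $b$, every pair $x$, every vector $f$ and every $L\le\infty$,*

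$$\mathbb E\sum_{t<L}\gamma^t\,\mathbb 1[x_t=x]\,\big(f(y_t)-\nu_{b_x}(f)\big)\le0 .$$

Here $\nu(f)=P_x\cdot f$ for a known pair. The second lemma limits how much one update can lower the optimistic value.

**Lemma 2** (Update Bound) *Let the policy $\pi$ and the model $(p_x)$ attain the maxima in Eq. (1) at belief $b$. Fix $x=(s,\pi(s))$ and write $p=p_x$. There is a vector $d\in[1/H,1]^Y$ with the following property. If $b'$ differs from $b$ only at $x$, and $p'\in\mathcal C(b'_x)$, then at every state*

$$\tilde V_b-\tilde V_{b'}\le H^2\|p-p'\|_{TV}.$$

*If moreover $p'=(1-\lambda)p+\lambda\mu$ for a distribution $\mu$ and $\lambda\in[0,1)$, then*

$$\tilde V_b-\tilde V_{b'}\le\frac{\lambda H}{1-\lambda}\,\frac{\mu\cdot d}{p\cdot d}.$$

The last lemma turns a bound on the gap into a count of mistakes.

**Lemma 3** (Counting) *Suppose that from every initial state and belief, Algorithm 1 satisfies $\mathrm{gap}_t\le\epsilon/2+\mathbb E_t\sum_k\gamma^kz_{t+k}$ for all $t$, where $z_t\ge0$ and $\mathbb E\sum_tz_t\le B$. Then with probability at least $1-\delta$ it makes at most $\lceil4HB/\epsilon\rceil\lceil\log_2(1/\delta)\rceil$ $\epsilon$-mistakes.*

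**Proof of Theorem 1** (a) By separation and rescaling, there are $f\in[0,1]^Y$, a number $\lambda$ and a stopping time $\tau$ with

$$\max_{p\in\mathcal C(\beta)}p\cdot f<\lambda<p^\tau\cdot f .$$

Let the first action have prior $\beta$ and reward $f(y)$. Let the second be known, with reward $\lambda$. The algorithm prefers the second action, so its belief never changes and $\tilde V_b=\mathbb V^{\mathcal A}=H\lambda$. Executing the first action $\tau$ times and then switching earns

$$H\lambda+(p^\tau\cdot f-\lambda)\,\mathbb E\sum_{k<\tau}\gamma^k .$$

Hence $\mathrm{gap}_t\ge p^\tau\cdot f-\lambda>0$ for all $t$.

(b) Containment gives $\tilde V_b(s)\ge\nu_{b_x}(f_x)$ for every $x=(s,a)$. For any policy $\pi$, telescoping and Lemma 1 yield

$$\mathbb V^\pi(s,b)-\tilde V_b(s)=\mathbb E\sum_t\gamma^t\big(f_{x_t}(y_t)-\tilde V_b(s_t)\big)\le\sum_x\mathbb E\sum_t\gamma^t\mathbb 1[x_t=x]\big(f_x(y_t)-\nu_{b_x}(f_x)\big)\le0 .$$

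This proves optimism.

Now run Algorithm 1. Let $p$, $q$ and $f$ be the optimistic distribution, the posterior mean and the vector in Eq. (1) for the pair executed at time $t$. Define

$$c_t=(p-q)\cdot f+\gamma\,\mathbb E_t\big[\tilde V_{b_t}(s_{t+1})-\tilde V_{b_{t+1}}(s_{t+1})\big].$$

Then $\tilde V_{b_t}(s_t)=c_t+\mathbb E_t[R_{x_t}(y_t)+\gamma\tilde V_{b_{t+1}}(s_{t+1})]$. Iterating this identity and using optimism gives

$$\mathrm{gap}_t\le\mathbb E_t\sum_k\gamma^kc_{t+k}.\tag{2}$$

We always have $c_t\le2H$, and $c_t=0$ at a known pair.

At an unknown pair, let $\rho_t$ be the radius in Definition 2, and let $q^y$ be the posterior mean after outcome $y$. Consider the stopping time that equals 2 if $Y_1=y$ and 1 otherwise. It satisfies

$$p^\tau-q=\frac{\gamma q_y\,(q^y-q)}{1+\gamma q_y}.$$

Since $p^\tau$ lies in the current set, $\gamma q_y\|q^y-q\|_{TV}\le2\rho_t$. The point $q^y$ lies in the updated set, so Lemma 2 gives

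$$c_t\le H\rho_t+\gamma H^2\sum_yq_y\big(\rho_t+\|q^y-q\|_{TV}\big)\le4|Y|H^2\rho_t .$$

Put $\eta=\epsilon/(8|Y|H^3)$ and $z_t=2H\,\mathbb 1[\rho_t>\eta]$. Then $c_t\le\epsilon/(2H)+z_t$. By Eq. (2), Lemma 3 applies with $B=2H|S||A|m(\eta)$. $\square$

Part (a) uses rewards that depend on the outcome. If rewards may depend only on the state and action, let each outcome lead to its own state, which pays the reward and returns. The same argument then shows that the Gittins body for discount $\gamma^2$ is necessary. This changes $H$ by a factor of at most two.

## 5 Relating to BOKLE and KL-UCRL

In this section, we identify the Gittins body of $\beta=\mathrm{Dir}(\alpha)$. Define

$$\mathcal K(r)=\{p:D_{KL}(q\|p)\le r\},\qquad C_n=\frac3n\log\Big(1+\frac Hn\Big).$$

Let $r^-$ be the largest radius and $r^+$ the smallest radius such that $\mathcal K(r^-)\subseteq\mathcal G(\beta)\subseteq\mathcal K(r^+)$.

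For $\theta\ge0$, let $X$ be the continuous Gaussian martingale with $X(0)=0$ and variance $t/(1+\theta t)$. Put

$$\kappa(\theta)=\sup_\tau\frac{\mathbb E\int_0^\tau e^{-t}X(t)\,dt}{\mathbb E\int_0^\tau e^{-t}\,dt},$$

where $\tau$ ranges over stopping times that make the denominator positive. Up to scaling, this is the Brownian index of Chang and Lai (1987).

**Theorem 2** *(a) For every $\alpha$ and $\gamma$, every $p\in\mathcal G(\beta)$ satisfies*

$$D_{KL}(q\|p)\le C_n\qquad\text{and}\qquad\sum_y\frac{(p_y-q_y)^2}{p_y}\le\frac{H-1}{2n^2}.$$

*(b) Fix $q_0>0$. Suppose that $\min_yq_y\ge q_0$, $n\to\infty$, $H\to\infty$ and $H/n\to\theta\in[0,\infty]$. Then both $r^-$ and $r^+$ are asymptotic to*

$$\frac{\kappa(\theta)^2H}{2n^2}\quad\text{if }\theta<\infty,\qquad\qquad\frac{\log(H/n)}{n}\quad\text{if }\theta=\infty .$$

*Here $0<\kappa(\theta)<\infty$ and $\kappa(0)^2=1/2$.*

*(c) If $\min_yq_y\ge q_0$, then $r^+/r^-\to1$ as $\min(n,H)\to\infty$. Moreover, $r^-\ge cC_n$ for all sufficiently large $n$ and $H$, where $c>0$ and the threshold depend only on $q_0$.*

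To prove this, we represent a stopping time by the function

$$W(P)=\mathbb E\Big[\sum_{k<\tau}\gamma^k\,\Big|\,P\Big]=H\big(1-\mathbb E[\gamma^\tau\mid P]\big).$$

Then $p^\tau=\mathbb E[PW]/\mathbb E[W]$. In other words, $p^\tau$ is the mean of the tilted belief $\mu$, defined by $d\mu/d\beta=W/\mathbb E[W]$. By truncation it suffices to consider bounded $\tau$, and then $W$ is a polynomial. The key fact is that $W$ cannot vary quickly.

**Lemma 4** (Sensitivity) *For every bounded $\tau\ge1$ and every interior $P$,*

$$\mathrm{Var}_P(\nabla W)\le\frac{H-1}{2}\,W(P)^2,$$

*where $\nabla W(P)$ is regarded as a function of the outcome.*

The proof is in Appendix B.1. We also use three classical facts about $P\sim\mathrm{Dir}(\alpha)$. For a polynomial $u$, a vector $f$ and a positive vector $g$,

$$n\,\mathbb E\big[u(P)\,(P-q)\cdot f\big]=\mathbb E\big[\mathrm{Cov}_P(f,\nabla u)\big],\tag{3}$$

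$$n\,\mathrm{Var}\big(u(P)\big)\le\mathbb E\big[\mathrm{Var}_P(\nabla u)\big],\tag{4}$$

$$\mathbb E\big[(P\cdot g)^{-n}\big]=\prod_yg_y^{-\alpha_y}.\tag{5}$$

The first two express the reversibility and the spectral gap of the Wright–Fisher diffusion (Shimakura 1977; Stannat 2000). The third is the identity of Cifarelli and Regazzini (1990).

**Proof of Theorem 2(a)** Both conditions define closed convex sets, so we may take $p=p^\tau$. By Eq. (3), the Cauchy–Schwarz inequality and Lemma 4,

$$n\,(p-q)\cdot f\le\sqrt{\tfrac{H-1}{2}}\;\mathbb E_\mu\sqrt{\mathrm{Var}_P(f)}\le\sqrt{\tfrac{H-1}{2}\,\mathrm{Var}_p(f)}.\tag{6}$$

For $f=1-q/p$, both $(p-q)\cdot f$ and $\mathrm{Var}_p(f)$ equal $\sum_y(p_y-q_y)^2/p_y$. This proves the second inequality. That sum dominates $D_{KL}(q\|p)$, so the first inequality follows when $H\le n$.

Suppose now that $H>n$, and write $\mathcal D=D_{KL}(\mu\|\beta)$. We use the variational inequality $\mathbb E_\mu\phi\le\mathcal D+\log\mathbb E e^\phi$. Take $\phi=-n\log(P\cdot g)$ with $g=q/p$. Jensen's inequality gives $\mathbb E_\mu\phi\ge0$, so Eq. (5) yields

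$$n\,D_{KL}(q\|p)\le\mathcal D.\tag{7}$$

This is a dual form of the cumulant bound of Perrault (2024).

Let $W'$ be the function for the same $\tau$ with the shorter horizon $H'=\max(1,n)$. The two expressions for $W$ show that $W'\le W\le(H/H')W'$. With $w=W'/\mathbb E[W']$, it follows that $d\mu/d\beta\le(H/n)\,w$. Hence, for every $k>1$,

$$\mathcal D\le\log\frac Hn+\mathbb E_\mu\log w\le\log\frac Hn+\frac1k\big(\mathcal D+\log\mathbb E w^k\big).\tag{8}$$

Since $H'-1\le n$, Eq. (4) and Lemma 4 give $\mathrm{Var}(w)\le\mathbb E[w^2]/2$, that is, $\mathbb E[w^2]\le2$. Taking $k=2$ in Eq. (8), we obtain $\mathcal D\le\log(2H^2/n^2)\le3\log(1+H/n)$. $\square$

Parts (b) and (c) are proved in Appendices B.2 and B.3.

Theorem 2 identifies the divergence and also the order of its arguments. If $\log H=rn$ for a fixed $r>0$ and $q$ is fixed, the Gittins body converges to $\{p:D_{KL}(q\|p)\le r\}$. This ball does not shrink, so the conclusion is more than a local quadratic approximation.

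The theorem also bears on reward bonuses. Suppose an algorithm backs up $q\cdot f$ plus a bonus that vanishes at known pairs and is unchanged when a constant is added to $f$. By the example in Theorem 1(a), it can be PAC-BAMDP only if the bonus is at least $\nu_\beta(f)-q\cdot f$ for all $f\in[0,1]^Y$. In the regime $\theta=0$, this threshold is

$$(1+o(1))\,\frac1n\sqrt{\frac{H\,\mathrm{Var}_q(f)}{2}} .$$

Lee et al. (2019) obtained a bonus of this variance-scaled form as an approximation to BOKLE. Here it appears as a necessary amount of optimism, with an exact constant.

## 6 Sample complexity and Bayesian regret

We call $\mathcal C(\beta)=\mathcal K(C_n)$ the *KL rule*. Its backup is the same convex program as that of BOKLE. Its radius is at most $3H/n^2$, and it does not involve $\epsilon$, $\delta$, $|Y|$ or $p^{\min}$.

**Theorem 3** *(a) For Dirichlet priors, with probability at least $1-\delta$, Algorithm 1 with the KL rule makes $\tilde O(|S||A|H^{5/2}/\epsilon)$ $\epsilon$-mistakes. The bound does not depend on the prior parameters.*

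*(b) There are absolute constants $c>0$ and $H_0$ with the following property. Let $H\ge H_0$, $\epsilon\le c\sqrt H$ and $|S|\ge3$. There is a problem with $|S|$ states, two actions and Beta priors on its unknown pairs, in which every PAC-BAMDP rule for Beta priors makes at least $c|S|H^{5/2}/\epsilon$ $\epsilon$-mistakes with probability at least $3/4$.*

**Proof of (a)** Theorems 1 and 2(a) give Eq. (2). We bound $c_t$ at a pair with total count $n\ge1$. By Pinsker's inequality,

$$(p-q)\cdot f\le H\sqrt{C_n/2}\le\frac{H\sqrt{3H/2}}{n}.$$

For the second term of $c_t$, we move $p$ along with the posterior. Put $a=n/(n+1)$. After outcome $y$ the mean is $q'=aq+(1-a)\mathbf e_y$. Define

$$p'=a\big(ap+(1-a)\mathbf e_y\big)+(1-a)q'.$$

Using joint convexity twice gives $D_{KL}(q'\|p')\le a^2C_n$. This is at most $C_{n+1}$, because $n^2C_n$ is increasing. So $p'$ lies in the updated ball.

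We can write $p'=a^2p+(1-a^2)\mu$, where $\mu=(a\mathbf e_y+q')/(1+a)$ has conditional mean $q$. Also,

$$q\cdot d\le2\,p\cdot d+2\sum_y\big(\sqrt{q_y}-\sqrt{p_y}\big)^2\le2\,p\cdot d+2C_n .$$

We have $p\cdot d\ge1/H$ and $(1-a^2)/a^2\le3/n$. By Lemma 2 and the trivial bound $H$, the second term of $c_t$ is therefore at most

$$H\min\Big\{1,\frac6n(1+HC_n)\Big\}\le\frac{6H}{n}+H\sqrt{\frac{6HC_n}{n}} .$$

Altogether, $c_t\le K/n$ with $K=12H^{3/2}\sqrt{\log(e+H)}$.

Thus $c_t\le K/j$ if the pair has been executed $j\ge1$ times before, and $c_t\le2H\le K$ if $j=0$. Let $m=\lceil2HK/\epsilon\rceil$. Executions with $j\ge m$ have $c_t\le\epsilon/(2H)$. The bounds for all other executions sum to at most $B=|S||A|K(2+\log m)$. Lemma 3 completes the proof. $\square$

Part (b) is proved in Appendix C.

We turn to Bayesian regret. Call a problem *episodic with length $L$* if it is in its initial state $o$ at every multiple of $L$, whatever the actions and outcomes. The discounted Bayesian regret of a policy $\pi$ is $\mathbb E[V_P^*(o)]-\mathbb V^\pi(o,b_0)$, where $V_P^*$ is the optimal value function of the true environment.

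**Theorem 4** *Consider an episodic problem with Dirichlet priors and $L\le H$. Run the KL rule, solving Eq. (1) only at the start of each episode. Its Bayesian regret exceeds the least possible Bayesian regret by at most*

$$5L\sqrt{|S||A|H\log(1+H)}+|S||A|L^2 .$$

*Moreover, the expected number of episodes that begin with an $\epsilon$-mistake is $\tilde O\big(|S||A|H(\sqrt H+L)/\epsilon\big)$.*

The proof is in Appendix D. The factor $\sqrt{|S||A|H}$ is the dependence on these three quantities in the minimax lower bound for regret over $H$ steps (Jaksch et al. 2010). The first conclusion uses the $1/n$ bound on the radius, and the second uses the $1/n^2$ bound. For this criterion, one radius serves both purposes.

## 7 Conclusion

In this paper, we identified the least set of optimistic transitions that is compatible with near Bayes-optimal behavior under independent priors. For Dirichlet posteriors with mean bounded away from the boundary, it is asymptotically a KL ball whose radius connects the rates of KL-UCRL and BOKLE. An explicit enclosing ball gives a better sample complexity bound, together with a matching lower bound within the class.

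Our lower bound concerns only rules that choose a set from the posterior of one pair. It does not apply to reward bonuses that use the range of the rewards, or to sets that depend on time. Extending the characterization to those algorithms, to correlated priors and to undiscounted finite horizons remains open.

## Appendix A: Proofs of PAC-BAMDP analysis

### Appendix A.1: Proof of Proposition 1

Let $q_k$ be the mean of $\beta_k$. Since $\{\tau>k\}$ is determined by the first $k$ outcomes,

$$p^\tau-q=\frac{\mathbb E\sum_{k<\tau}\gamma^k(q_k-q)}{\mathbb E\sum_{k<\tau}\gamma^k}.$$

The denominator is at least 1, so Jensen's inequality gives $\|p^\tau-q\|_2^2\le\sum_k\gamma^k\,\mathbb E\|q_k-q\|_2^2$.

The martingale $(q_k)$ has expected total quadratic variation at most 1. Hence $\sum_j\mathbb E\|q_{j+k}-q_j\|_2^2\le k$. Applying the previous bound at each $\beta_j$, we get

$$\sum_j\mathbb E\rho(\beta_j)^2\le|Y|\sum_kk\gamma^k\le|Y|H^2 .$$

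Markov's inequality finishes the proof. $\square$

### Appendix A.2: Proof of Lemma 1

Condition on the random choices of the policy and on the outcome sequences of all other pairs. By independence, this does not change the law of the outcomes $Y_1,Y_2,\dots$ of $x$.

Let $T_k$ be the time of the $(k+1)$-th execution of $x$, and put $w_k=\gamma^{T_k-k}\mathbb 1[T_k<L]$. Then $w_k\in[0,1]$ is determined by $Y_1,\dots,Y_k$ and is nonincreasing in $k$. For $u\in(0,1)$, the time $\tau_u=\min\{k:w_k\le u\}$ is either identically zero or a stopping time that is at least 1. The conditional expectation of the sum in the lemma is

$$\int_0^1\mathbb E\sum_{k<\tau_u}\gamma^k\big(f(Y_{k+1})-\nu_{b_x}(f)\big)\,du .$$

The integrand is nonpositive by the definition of $\nu$. $\square$

### Appendix A.3: Proof of Lemma 2

Let $V=\tilde V_b$. Let $V'$ be the value of $\pi$ after $p$ is replaced by $p'$, so that $\tilde V_{b'}\ge V'$.

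Execute $x$ with outcome $y$, and then follow $\pi$ in the optimistic model until the first return to $s$, at time $T\ge1$. Let $u_y$ be the expected discounted reward before $T$, and let $d_y=1-\mathbb E\gamma^T$. These quantities do not depend on the distribution at $x$. They satisfy $1/H\le d_y\le1$ and $0\le u_y\le Hd_y$.

By renewal, $V(s)=p\cdot u/p\cdot d$ and $V'(s)=p'\cdot u/p'\cdot d$. With $g=V(s)d-u$, this gives

$$p\cdot g=0,\qquad V(s)-V'(s)=\frac{p'\cdot g}{p'\cdot d}.$$

The entries of $g$ lie in $[V(s)-H,V(s)]$. Hence $p'\cdot g\le H\|p-p'\|_{TV}$, which gives the first bound at $s$. For the second, use $p'\cdot g=\lambda\,\mu\cdot g\le\lambda H\,\mu\cdot d$ and $p'\cdot d\ge(1-\lambda)\,p\cdot d$.

At any other state, $V-V'$ equals $V(s)-V'(s)$ times the expected discount on first reaching $s$. That factor lies in $[0,1]$. $\square$

### Appendix A.4: Proof of Lemma 3

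At a mistake, $\mathbb E_t\sum_k\gamma^kz_{t+k}>\epsilon/2$. Summing over $t$ shows that the expected number of mistakes is at most $2HB/\epsilon$, from any start. So with $J=\lceil4HB/\epsilon\rceil$, there are more than $J$ mistakes with probability at most $1/2$.

The process $(s_t,b_t)$ is Markov, and it determines whether step $t$ is a mistake. Restarting at mistakes number $J+1,2J+1,\dots$ shows that there are more than $iJ$ mistakes with probability at most $2^{-i}$. $\square$

## Appendix B: The Gittins body of a Dirichlet posterior

### Appendix B.1: Proof of Lemma 4

The argument bounds the Gittins index of a random walk through its running minimum; compare Kaspi and Mandelbaum (1995).

Fix $P$ and a vector $v$ with $P\cdot v=0$. Put $\sigma^2=\mathrm{Var}_P(v)$ and $Z_k=\sum_{j\le k}v(Y_j)$, where the outcomes are drawn from $P$. Differentiating $W(P(1+tv))$ at $t=0$ gives

$$\mathrm{Cov}_P(v,\nabla W)=\mathbb E\sum_{k<\tau}\gamma^kZ_k .$$

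Let $G$ be independent of the walk, with $\Pr(G\ge k)=\gamma^k$. Put $I=\min_{0\le k\le G}Z_k$ and $c=-\mathbb EI$. Let $J=\xi+I'$, where $\xi$ is one step of the walk and $I'$ is an independent copy of $I$. In distribution, $I$ equals $0$ with probability $1-\gamma$ and $\min(0,J)$ otherwise. Therefore

$$\gamma\,\mathbb EJ_+=(1-\gamma)c,\qquad\mathbb EI^2\le\gamma(\sigma^2+\mathbb EI^2).$$

The second relation gives $\mathbb EI^2\le(H-1)\sigma^2$.

By the strong Markov property, $-I$ is a sum of $N$ independent and identically distributed ladder heights, where $N$ is an independent geometric variable on $\{0,1,\dots\}$. Since $\mathbb E[N(N-1)]=2(\mathbb EN)^2$, we have $\mathbb EI^2\ge2c^2$. Thus $c\le\sigma\sqrt{(H-1)/2}$.

Now let $\varphi(z)=\mathbb E(z+I)_+$. Then $\varphi\ge0$, $\varphi(0)=0$, and

$$\varphi(z)\ge(1-\gamma)z+\gamma\,\mathbb E(z+J)_+-\gamma\,\mathbb EJ_+=(1-\gamma)(z-c)+\gamma\,\mathbb E\varphi(z+\xi).$$

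Telescoping along the walk gives

$$(1-\gamma)\,\mathbb E\sum_{k<\tau}\gamma^k(Z_k-c)\le\varphi(0)-\mathbb E[\gamma^\tau\varphi(Z_\tau)]\le0 .$$

Hence $\mathrm{Cov}_P(v,\nabla W)\le W\sigma\sqrt{(H-1)/2}$. Take $v=\nabla W-P\cdot\nabla W$. $\square$

We record two estimates for use below. Assume $\min_yq_y\ge q_0$, and put $\zeta=\sqrt n\|P-q\|_2$. Along the segment $P_u=(1-u)q+uP$, Lemma 4 bounds the derivative of $\log W(P_u)$ in absolute value by $\sqrt{H/2}\,\|P-q\|_2/\sqrt{(1-u)q_0}$. Integrating over $u$ gives

$$\left|\log\frac{W(P)}{W(q)}\right|\le\sqrt{\frac{2H}{q_0n}}\;\zeta .\tag{9}$$

Also, $P_y$ is the limit of the posterior means, whose increments are at most $1/(n+k+1)$. Azuma's inequality gives $\Pr(\sqrt n|P_y-q_y|>z)\le2e^{-z^2/2}$. Since $|Y|\le1/q_0$, each exponential moment of $\zeta$ is bounded uniformly in $n$.

### Appendix B.2: Proof of Theorem 2(b) for $\theta<\infty$

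Normalize $f$ so that $q\cdot f=0$ and $\mathrm{Var}_q(f)=1$. Then $\|f\|_2\le q_0^{-1/2}$. By Taylor expansion, the support function of $\mathcal K(r)$ at $f$ is $(1+o(1))\sqrt{2r}$ as $r\to0$, uniformly in $f$. Since $\sqrt H/n\to0$, it suffices to show that

$$\frac n{\sqrt H}\,\nu_\beta(f)\to\kappa(\theta)$$

along every sequence of normalized $f$, and that $\kappa(\theta)>0$.

*Convergence of stopping values.* Put $X_k=n\,q_k\cdot f/\sqrt H$, where $q_k$ is the posterior mean after $k$ outcomes. Allowing $\tau=0$, define

$$\Phi_n(\lambda)=\sup_\tau\frac1H\,\mathbb E\sum_{k<\tau}\gamma^k(X_k-\lambda),\qquad\Phi(\lambda)=\sup_\tau\mathbb E\int_0^\tau e^{-t}(X(t)-\lambda)\,dt .$$

We claim that $\Phi_n(\lambda)\to\Phi(\lambda)$.

The martingale $X_k$ has increments $O(H^{-1/2})$ and conditional variances

$$\frac1H\Big(\frac n{n+k+1}\Big)^2\mathrm{Var}_{q_k}(f).$$

In particular $\mathbb EX_k^2=O(k/H)$. Cap the rescaled stopping time $\tau/H$ at a large $T$, and round it up to a fine finite grid. By Doob's inequality, this changes $\Phi_n$ by an arbitrarily small amount, uniformly for large $n$. The same holds for $\Phi$.

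Doob's inequality also shows that $\sup_k\|q_k-q\|_2\le n^{-1/3}$ with probability tending to one. Condition on any history up to a grid time that satisfies this bound. By the martingale central limit theorem, the increment up to the next grid time converges in law to the corresponding increment of $X$, uniformly over such histories. Second moments are bounded, so expectations of Lipschitz functions converge too.

By the martingale property, the expected reward over a grid interval is an affine function of the value of the process at its start. The value functions of the limiting grid problem are therefore Lipschitz. Backward induction over the grid now shows that the discrete values differ from these functions, evaluated at the discrete process, by $o(1)$ in $L^1$. This proves the claim.

*Lower bound.* If $\lambda<\kappa(\theta)$, then $\Phi(\lambda)>0$. So $\Phi_n(\lambda)>0$ eventually, which means $n\nu_\beta(f)/\sqrt H>\lambda$. The rule that stops at time 1 if $X(1)<0$, and otherwise never stops, shows that $\kappa(\theta)>0$.

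By Eq. (6), $\limsup n\nu_\beta(f)/\sqrt H\le1/\sqrt2$. Hence $\kappa(\theta)\le1/\sqrt2$.

If $\theta=0$, then $X$ is Brownian motion. Stopping on hitting $-a$ gives the ratio $a/(e^{\sqrt2a}-1)$, which tends to $1/\sqrt2$ as $a\to0$. This settles the case $\theta=0$.

*Upper bound for $0<\theta<\infty$.* The difficulty is that a nearly optimal $\tau$ may be too short to appear in the limit. We lengthen it by restarting.

Fix $\eta\in(0,1)$. Let $\gamma'$ and $W'$ correspond to the horizon $H'=\eta H$. Define a randomized stopping time $\tau^*$ by running $\tau$ repeatedly on fresh outcomes. After a run of length $j$, another run starts with probability $(\gamma'/\gamma)^j$. Given $P$ the runs are independent, so

$$W^*(P)=\frac{W(P)}{1-\mathbb E[\gamma'^{\,\tau}\mid P]}=\frac{H'W(P)}{W'(P)}\ge\eta H .$$

Randomization does not increase $\Phi_n$. Therefore

$$\frac n{\sqrt H}\,p^{\tau^*}\cdot f\le\kappa(\theta)+\frac{\Phi_n(\kappa(\theta))}{\eta}=\kappa(\theta)+o(1),$$

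because $\Phi(\kappa(\theta))=0$.

It remains to compare $p^{\tau^*}$ with $p^\tau$. Let $\hat W=W/W(q)$ and $\hat W'=W'/W'(q)$. Then

$$p^\tau\cdot f=\frac{\mathbb E[(P\cdot f)\hat W]}{\mathbb E[\hat W]},\qquad p^{\tau^*}\cdot f=\frac{\mathbb E[(P\cdot f)\hat W/\hat W']}{\mathbb E[\hat W/\hat W']}.$$

By Eq. (9), $|\log\hat W|\le C\zeta$ and $|\log\hat W'|\le C\sqrt\eta\,\zeta$, for a constant $C$ independent of $\tau$ and $\eta$. Also $|P\cdot f|\le\zeta/\sqrt{q_0n}$. The exponential moments of $\zeta$ then show that both denominators are bounded below and differ by $O(\sqrt\eta)$. They also show that the numerators are $O(1/\sqrt n)$ and differ by $O(\sqrt{\eta/n})$.

Hence $n\,p^\tau\cdot f/\sqrt H\le\kappa(\theta)+o(1)+O(\sqrt\eta)$, uniformly in $\tau$. Let $\eta\to0$. $\square$

### Appendix B.3: Proof of Theorem 2(b) for $\theta=\infty$, and of Theorem 2(c)

*Outer radius.* In Eq. (8) we now have $H'=n$. By Eq. (9), $\mathbb Ew^k$ is bounded for each fixed $k$. Equations (7) and (8) give

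$$(1-1/k)\,nr^+\le\log(H/n)+O(1).$$

Since $k$ is arbitrary, $nr^+\le(1+o(1))\log(H/n)$.

*Inner radius.* Fix $\eta\in(0,1)$, and let $p$ satisfy $\ell:=nD_{KL}(q\|p)\le(1-\eta)\log(H/n)$. To prove $p\in\mathcal G(\beta)$, it suffices to show that $\nu_\beta(f)\ge0$ whenever $p\cdot f=0$ and $\|f\|_\infty=1$.

Let $p_*=\min_yp_y$. From $D_{KL}(q\|p)\ge q_0\log(1/p_*)-\log|Y|$ and $n\to\infty$, we get $\log(1/p_*)=o(\log(H/n))$.

Put $a=p_*/(100\sqrt n)$, and stop when $Z_k=\sum_{j\le k}f(Y_j)$ first falls to $-1/a$ or below. A discounted sum is an average of partial sums, so the payoff $\sum_{k<\tau}\gamma^kf(Y_{k+1})$ is always at least $-2/a$.

If $P\cdot f\ge a$, then $e^{-2aZ_k}$ is a supermartingale given $P$, by Hoeffding's lemma. So the rule stops with probability at most $e^{-2}$, and its expected payoff $(P\cdot f)W(P)$ is at least $aH/2$. It therefore suffices to show that

$$\Pr(P\cdot f\ge a)\ge\frac4{a^2H}=\Big(\frac nH\Big)^{1-o(1)}.\tag{10}$$

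Write $P=\Gamma/\sum_y\Gamma_y$ with independent $\Gamma_y\sim\mathrm{Gamma}(\alpha_y,1)$, and denote their law by $\mathbb P$. Under a second law $\mathbb Q$, let $\Gamma_y=(p_y/q_y)\Gamma'_y$, where $\Gamma'$ has law $\mathbb P$. Then

$$\log\frac{d\mathbb Q}{d\mathbb P}=\ell+\sum_y\Big(\frac{p_y}{q_y}-1\Big)\Gamma'_y .$$

Three events are now controlled under $\mathbb Q$.

- The last sum has mean zero and, by Pinsker's inequality, variance at most $2\ell/q_0$. It is at most $10\sqrt{2\ell/q_0}$ with probability at least $0.99$.
- The total $\sum_y\Gamma_y$ has mean $n$. It is at most $100n$ with probability at least $0.99$.
- The sum $\sum_yf_y\Gamma_y$ has mean zero and variance at least $np_*^2$. Since all $\alpha_y\to\infty$, its standardized law tends to the normal law, uniformly in the coefficients. It is eventually at least $\sqrt n\,p_*$ with probability at least $0.15$.

On the intersection of these events, $P\cdot f\ge a$. Changing measure gives

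$$\Pr(P\cdot f\ge a)\ge0.1\,e^{-\ell-10\sqrt{2\ell/q_0}}\ge\Big(\frac nH\Big)^{1-\eta+o(1)}.$$

This implies Eq. (10) eventually, uniformly in $p$ and $f$. Since $r^-\le r^+$, part (b) follows.

For part (c), every sequence with $\min(n,H)\to\infty$ has a subsequence on which $H/n$ converges in $[0,\infty]$. Along it, part (b) shows that $r^+/r^-\to1$ and that $r^-/C_n$ has a positive limit. $\square$

## Appendix C: Proof of Theorem 3(b)

By Theorem 2(c), there is an absolute constant $c_1\in(0,1]$ such that the following holds for large $H$, with $\Delta=c_1/\sqrt H$. If a Beta posterior has total count in $[H,2H]$ and mean in $[1/4,3/4]$, its Gittins body contains a success probability that exceeds the mean by $2\Delta$. By Theorem 1(a), so does the set of any PAC-BAMDP rule.

*The problem.* The states are $u_+,u_-,v_1,\dots,v_M$, with $M=|S|-2$, and the agent starts at $u_-$. The reward is 1 at $u_+$ and 0 elsewhere. Put $\omega=64\epsilon/(H^2\Delta)$. For small enough $c$, we have $\omega\le1/(2H)$.

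At $u_\pm$, both actions are known. They stay in place with probability $1-\omega$, and otherwise move to a uniformly random $v_i$. At $v_i$, both actions lead to $u_+$ or $u_-$. The *safe* action is known and reaches $u_+$ with probability $1/2+\Delta$. The *risky* action reaches $u_+$ with an unknown probability, whose prior is $\mathrm{Beta}(H/2,H/2)$ and whose posterior mean we denote by $q_i$.

Always $\tilde V_b(u_+)-\tilde V_b(u_-)=\Lambda$, where $\Lambda=1/(1-\gamma(1-\omega))$. For large $H$, $\gamma\Lambda\in[H/2,H]$. Call $v_i$ *misleading* if $|q_i-1/2|\le\Delta/2$ and its risky action has been executed at most $H$ times. At a misleading state the algorithm takes the risky action.

*A mistake occurs whenever the agent is at $u_\pm$ and at least half of the $v_i$ are misleading.* Let the $j$-th future visit to one of these states occur $T_j$ steps from now, at $v_{i_j}$. The law of these visits does not depend on the policy. Put $a=\mathbb E\gamma^{T_1}=\gamma\omega\Lambda\le1/2$, so that $\mathbb E\gamma^{T_j}\le a^j$. Up to a constant independent of the policy, the Bayesian value is

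$$\gamma\Lambda\;\mathbb E\sum_j\gamma^{T_j}\,\mathbb 1[\text{risky at visit }j]\,\big(q_{i_j}-\tfrac12-\Delta\big),$$

where each mean is evaluated at the time of the visit.

At visit $j$, that mean is within $(j-1)/H$ of its present value. Replacing all means by their present values thus changes the expression by at most $2\gamma\Lambda a/H$. After the replacement, the policy that is greedy for the present means maximizes every term. Relative to that policy, the algorithm loses at least $\gamma\Lambda a\Delta/4$ in the first term. For large $H$, therefore,

$$\mathrm{gap}_t\ge\gamma\Lambda a\Big(\frac\Delta4-\frac4H\Big)\ge\frac{H^2\omega\Delta}{32}=2\epsilon .$$

*This situation persists.* Let $T=\lfloor M\Delta^2H^2/(100\omega)\rfloor$. The expected number of visits to the $v_i$ in the first $T$ steps is at most $\omega T\le MH/100$. Except with probability $0.04+2\omega$, the number of visits is at most $MH/4$ and at most $T/2$. In that case, at most $M/4$ risky actions are executed more than $H$ times.

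The sum $\sum_i(q_i-1/2)^2$ is a submartingale. Its expectation at time $T$ is at most $\omega T/(4H^2)\le M\Delta^2/400$. By Doob's inequality, it stays below $M\Delta^2/16$ except with probability $0.04$. In that case, at each time, at most $M/4$ of the means differ from $1/2$ by more than $\Delta/2$.

So with probability at least $3/4$, there are at least $T/2=\Omega(|S|H^{5/2}/\epsilon)$ mistakes. $\square$

## Appendix D: Proof of Theorem 4

Consider an episode that starts with belief $b$ and ends with belief $b'$. Let $G$ be its expected discounted reward. Every outcome sequence returns to $o$ at the end of the episode. Hence the entries of $f_x$ differ by at most $L$ for each pair $x$ that can be executed.

If $x_t$ is unknown and had total count $n$ at the start of its episode, put $w_t=L\min\{1,\sqrt{2C_n}\}$. Put $w_t=0$ for a known pair. By Pinsker's inequality, $w_t$ bounds the range of $p\cdot f_{x_t}$ over the set of that pair. Telescoping, and then applying Lemma 1 to $-f_x$, gives

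$$(1-\gamma^L)\tilde V_b(o)-G=\mathbb E\sum_{t<L}\gamma^t\big(\tilde V_b(s_t)-f_{x_t}(y_t)\big)\le\mathbb E\sum_{t<L}\gamma^tw_t .$$

A policy may ignore the data of the episode, so $\mathbb E\,\mathbb V^*(o,b')\ge\mathbb V^*(o,b)$. Together with optimism, this yields

$$\mathbb V^*(o,b)-G-\gamma^L\,\mathbb E\,\mathbb V^*(o,b')\le(1-\gamma^L)\tilde V_b(o)-G .$$

Summing over episodes shows that, at the start $t$ of any episode,

$$\mathrm{gap}_t\le\mathbb E_t\sum_k\gamma^kw_{t+k}.\tag{11}$$

The first $L$ executions of each pair have $w_t\le L$. For execution number $L+j$, the count at the start of the episode is at least $j$. Since $C_n$ is decreasing,

$$w_t\le L\min\Big\{\sqrt{\frac{6\log(1+H)}{j}},\ \frac{\sqrt{6H}}{j}\Big\}.\tag{12}$$

The first bound in Eq. (12) and the Cauchy–Schwarz inequality give

$$\sum_{t<T}w_t\le|S||A|L^2+5L\sqrt{|S||A|T\log(1+H)} .$$

Average this over a geometric $T$ with mean $H$, and use Jensen's inequality. By Eq. (11), the result bounds $\mathrm{gap}_0$, which is exactly the excess Bayesian regret.

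For the second claim, let $m=\lceil2HL\sqrt{6H}/\epsilon\rceil$. By the second bound in Eq. (12), executions with $j\ge m$ contribute at most $\epsilon/2$ to Eq. (11). The remaining $w_t$ sum to at most

$$B=|S||A|L\big(L+\sqrt{6H}\,(1+\log m)\big).$$

When Eq. (11) is summed over the starts of episodes, each $w_t$ receives total weight at most $1/(1-\gamma^L)\le2H/L$. The expected number of episodes that begin with a mistake is thus at most $4HB/(L\epsilon)$. $\square$

## References

- Araya-López, M., Thomas, V., & Buffet, O. (2012). Near-optimal BRL using optimistic local transitions. In *Proceedings of the 29th international conference on machine learning* (pp. 97–104).
- Brezzi, M., & Lai, T. L. (2002). Optimal learning and experimentation in bandit problems. *Journal of Economic Dynamics and Control*, 27, 87–108.
- Chang, F., & Lai, T. L. (1987). Optimal stopping and dynamic allocation. *Advances in Applied Probability*, 19, 829–853.
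- Cifarelli, D. M., & Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *Annals of Statistics*, 18, 429–442.
- Duff, M. O. (2002). *Optimal learning: Computational procedures for Bayes-adaptive Markov decision processes*. Ph.D. thesis, University of Massachusetts Amherst.
- Duff, M. O., & Barto, A. G. (1997). Local bandit approximation for optimal learning problems. In *Advances in neural information processing systems 9*.
- Filippi, S., Cappé, O., & Garivier, A. (2010). Optimism in reinforcement learning and Kullback–Leibler divergence. In *48th Annual Allerton conference on communication, control, and computing* (pp. 115–122).
- Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B*, 41, 148–177.
- Jaksch, T., Ortner, R., & Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11, 1563–1600.
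- Kaspi, H., & Mandelbaum, A. (1995). Lévy bandits: Multi-armed bandits driven by Lévy processes. *Annals of Applied Probability*, 5, 541–565.
- Kawaguchi, K. (2016). Bounded optimal exploration in MDP. In *Proceedings of the 30th AAAI conference on artificial intelligence*.
- Kawaguchi, K., & Araya, M. (2013). A greedy approximation of Bayesian reinforcement learning with probably optimistic transition model. arXiv:1303.3163.
- Kolter, J. Z., & Ng, A. Y. (2009). Near-Bayesian exploration in polynomial time. In *Proceedings of the 26th international conference on machine learning* (pp. 513–520).
- Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 15, 1091–1114.
- Lee, K., Kim, G.-H., Ortega, P., Lee, D. D., & Kim, K.-E. (2019). Bayesian optimistic Kullback–Leibler exploration. *Machine Learning*, 108, 765–783.
- Meuleau, N., & Bourgine, P. (1999). Exploration of multi-state environments: Local measures and back-propagation of uncertainty. *Machine Learning*, 35, 117–154.
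- Perrault, P. (2024). A new bound on the cumulant generating function of Dirichlet processes. arXiv preprint.
- Russo, D. (2021). A note on the equivalence of upper confidence bounds and Gittins indices for patient agents. *Operations Research*, 69, 273–278.
- Shimakura, N. (1977). Équations différentielles provenant de la génétique des populations. *Tôhoku Mathematical Journal*, 29, 287–318.
- Stannat, W. (2000). On the validity of the log-Sobolev inequality for symmetric Fleming–Viot operators. *Annals of Probability*, 28, 667–684.
- Varaiya, P., Walrand, J., & Buyukkoc, C. (1985). Extensions of the multiarmed bandit problem: The discounted case. *IEEE Transactions on Automatic Control*, 30, 426–439.
- Weber, R. (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2, 1024–1033.
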